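# Optimal order of homogeneous methods and optimal efficiency of algebraic Hermite methods for roots of unknown multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work asks how fast a method without memory, using $n$ evaluations of a real analytic function $f$ or its derivatives, can converge when the multiplicity of the root is unknown. For methods unchanged by $f\mapsto cf$, the largest order valid at every multiplicity is shown to be exactly $3\cdot2^{n-3}$ for $n\ge3$. For $n=3$ it is attained with the evaluations of the power mean Newton's methods. For methods with semialgebraic rules and Hermite data, the loss relative to simple roots is exponential. Their order at all large multiplicities is less than $\varphi^n$, where $\varphi=(1+\sqrt5)/2$, while for $n\ge6$ a formula in radicals has order greater than $\varphi^{n-2}$ at every multiplicity. The supremum of the efficiency index in this class is therefore the golden ratio.

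*Keywords:* Variants of Newton's method; Unknown multiplicity; Optimal order; Efficiency index; Golden ratio

## 1. Introduction

Newton's method
$$z=x-u(x),\qquad u=f/f',\tag{1}$$
has order two at a simple root and order one at a multiple root. If $f'(x)$ is replaced by a power mean of $f'(x)$ and $f'(z)$, the order at simple roots rises to three. This was proved by Zhou [1], extending [2], who closed by proposing the study of multiple roots. There the geometric mean method, for instance, is only linear [3].

For simple roots the best possible order is known. Kung and Traub [4] attained $2^{n-1}$ with $n$ evaluations. Woźniakowski [5] proved this optimal for Hermite data, and Colbrook [6] recently did so for arbitrary data. For a known multiplicity $m$, such methods can be applied to $f^{1/m}$ (see [7]).

When $m$ is unknown, the usual remedy is Schröder's [8]: one works with $u$, whose roots are simple (see [9,10]). This wastes one evaluation at each node, and interpolation of $u$ has efficiency index below $3^{1/3}\approx1.442$. The methods with memory in [11,12] reach order $1.618$ with two evaluations per step. The question is how much of this loss is necessary. We answer it for two classes of methods without memory.

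* For *homogeneous* methods, which are unchanged by $f\mapsto cf$, the best order valid at all multiplicities is exactly $3\cdot2^{n-3}$ for $n\ge3$. The rules, nodes and derivative orders are otherwise arbitrary.
* For *algebraic* methods with *Hermite* data, the supremum of the orders valid at all multiplicities lies between $\varphi^{n-2}$ and $\varphi^n$ for $n\ge6$. Thus $u$ can be outperformed exponentially, but no finite formula in arithmetic operations, radicals and sign tests, applied to such data, approaches the Kung–Traub efficiency.

Section 2 contains the definitions. Three methods are described in Section 3 and analysed in Section 4. The upper bounds are proved in Sections 5 and 6, and the orders are compared in Section 7.

## 2. Fundamental concepts

Throughout, $f$ is real analytic on an open interval and has a root $\beta$ of multiplicity $m\ge1$. Near $\beta$ we write $f(t)=\pm(t-\beta)^m\exp h(t)$, and we put $e=x-\beta$.

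**Definition 1** (*See [4,6]*). A *method with $n$ evaluations* starts from a point $x$. For $j=1,\dots,n$ it selects a node $y_j$ and an order $\nu_j\ge0$, as functions of $x$ and the earlier answers, and obtains the answer $f^{(\nu_j)}(y_j)$. It then returns a function $\Phi(x;f)$ of $x$ and the answers. The rules are the same for all $f$ and are defined for all data. If a formula breaks down, the remaining queries are $f(x)$ and the result is $x$.

**Definition 2.** The method has *order at least $p$ at multiplicity $m$* if the following holds for every $f$ with a root $\beta$ of multiplicity $m$ and every $q<p$. For all $x\ne\beta$ sufficiently close to $\beta$, the nodes lie in the domain of $f$ and
$$|\Phi(x;f)-\beta|\le|x-\beta|^q.$$
The *universal order* is the supremum $p$ of the values valid for every $m$. The *efficiency index* is $p^{1/n}$.

**Definition 3.** A method is

* *homogeneous* if replacing $f$ by $cf$, $c\ne0$, changes neither the queries nor the result;
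* *Hermite* if it asks for $f^{(\nu)}(y)$ only after $f(y),\dots,f^{(\nu-1)}(y)$;
* *algebraic* if $y_j$, $\nu_j$ and $\Phi$ are semialgebraic functions of $x$ and the answers.

Any finite formula built from arithmetic operations, radicals and sign tests is algebraic. Derivative-free methods and methods based on $u$ are Hermite. The methods of [1] are homogeneous but not Hermite.

Nodes are listed with repetition. We write $d_j=y_j-\beta$ and $W_k=d_1\cdots d_k$. The notation $A\gtrsim B$ means $B=O(A)$.

## 3. Description of the methods

**Method I.** This uses the same three evaluations as [1], with $z$ given by (1). Put $\rho_1=1$ and $\rho_k=(1-1/k)^{k-1}$ for $k\ge2$, a strictly decreasing sequence. Let $\rho_k$ be the term nearest to $f'(z)/f'(x)$, taking $k=1$ if there is no unique nearest term. Return $x-f(x)/M_k$, where
$$M_1=\frac{f'(x)+f'(z)}2,\qquad M_k=\frac{f'(z)}{\rho_k}-\Big(1-\frac1k\Big)f'(x)\quad(k\ge2).\tag{2}$$
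For known $m$, a cubic formula with these evaluations is due to Dong [13].

The other two methods evaluate $f,f',f''$ at $y_1=y_2=y_3=x$, and afterwards only $f$. Near $\beta$, the sign of $u(x)$ is that of $e$. After a reflection, we may therefore assume $x>\beta$.

**Method II.** Take for $m$ the integer nearest to $1/u'(x)$, and put $G=|f|^{1/m}$. Both devices are classical [9]. For $k\ge3$, let $b_k$ be the value at $0$ of the Hermite interpolant of $G^{-1}$ at $G(y_1),\dots,G(y_k)$, and put
$$y_{k+1}=b_k+|\log u(x)|\prod_{j\le k}(y_j-b_k).\tag{3}$$
Return $b_n$. The shift in (3) keeps the nodes on one side of $\beta$, and so avoids the ambiguity of even roots (cf. [14]).

**Method III.** An algebraic formula can neither round an unbounded number nor take a logarithm, but it can approximate logarithms near $1$. We arrange that the distances $d_j$ are close to rational powers of one number. Suitable products of powers of the values $|f(y_j)|$ are then close to $1$, whatever $m$ is.

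Fix $n\ge5$ and a rational $\varepsilon\in(0,1/8)$. Put $a_1=a_2=a_3=1$, $a_4=2-4\varepsilon$, $a_5=2-2\varepsilon$ and
$$a_{k+1}=a_k+(a_1+\dots+a_{k-3})-3\varepsilon\qquad(k\ge5).\tag{4}$$
Fix an integer $M$ with $M\varepsilon\ge a_1+\dots+a_{n+1}$. Let $\operatorname{Log}$ be the Taylor polynomial of degree $M$ of $\log$ at $1$. Start with Schröder's point $b_3=b_4=x-u(x)/u'(x)$, put $r=x-b_3$, and use the nodes
$$y_k=b_{k-1}+r^{a_k}\big(1+(-1)^kr^\varepsilon\big),\qquad 4\le k\le n.\tag{5}$$

A *data vector* $F$ consists of numbers $F(x),F'(x),F''(x),F(y_4),F(y_5),\dots$. Put $\langle F\rangle_3=r^2F''(x)/2$. For $j\ge4$ put $\langle F\rangle_j=F(y_j)-P(y_j)$, where $P$ is the Hermite interpolant of $F$ at $y_1,\dots,y_{j-1}$. We use three data vectors:
$$\sigma(y_j)=a_j,\qquad L_b(y_j)=\operatorname{Log}\frac{y_j-b}{r^{a_j}},\qquad Z(y_j)=\operatorname{Log}\left(\Big|\frac{f(y_j)}{f(x)}\Big|\,\Big|\frac{f(x)}{f(y_4)}\Big|^{\frac{a_j-1}{a_4-1}}\right).$$
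Their derivatives at $x$ are those of a constant, of $\log(t-b)$ and of $\log|f|$, respectively.

For $k\ge5$, obtain $b_k$ from $b=b_{k-1}$ by repeating the following step $M$ times. Solve the linear equations
$$\langle Z-\mu L_b-\tau\sigma\rangle_j=0,\qquad j=k-2,\ k-1,\tag{6}$$
for $\mu,\tau$, and replace $b$ by
$$b^+=b-\frac{r^{a_k}}{\mu}\langle Z-\mu L_b-\tau\sigma\rangle_k.\tag{7}$$
These steps need no new evaluations. Return $b_n$.

All three methods are homogeneous. Method III is also algebraic and Hermite.

## 4. Convergence analysis

**Theorem 4.** *Method I has universal order at least $3$. For $n\ge3$, Method II has universal order at least $3\cdot2^{n-3}$.*

**Proof.** With $c=h'(\beta)$ we have $u(x)/e=1/m-ce/m^2+O(e^2)$. For $m\ge2$ it follows that
$$z-\beta=e\Big(1-\frac1m\Big)\Big(1+\frac{ce}{m(m-1)}+O(e^2)\Big).$$
Also, $f'(\beta+t)$ is a constant multiple of $t^{m-1}\big(1+(1+1/m)ct+O(t^2)\big)$. Hence
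$$f'(z)/f'(x)=\rho_m\big(1-ce/m^2+O(e^2)\big).$$
For small $e$, Method I therefore selects $k=m$, and $M_m/f'(x)=u(x)/e+O(e^2)$. The new error is $O(e^3)$. For $m=1$ it selects $k=1$ and is the cubic method of [2].

Since $1/u'(x)\to m$, Method II finds $m$ when $e$ is small. To the right of $\beta$, $G$ agrees with an analytic function having a simple root at $\beta$. The interpolation remainder gives $b_k-\beta=O(W_k)$. By (3) and induction, $d_{k+1}\sim|\log e|W_k>0$. Thus $W_3=e^3$ and $W_{k+1}\sim|\log e|W_k^2$. □

**Theorem 5.** *Method III has error $O(|e|^{a_{n+1}+2\varepsilon})$ at every multiplicity. For $n\ge6$ and sufficiently small $\varepsilon$, its universal order exceeds $\varphi^{n-2}$.*

**Proof.** We show by induction that $b_{j-1}-\beta=O(r^{a_j+2\varepsilon})$. Schröder's point has error $O(e^2)$, so $r\sim e$ and the claim holds for $j=4,5$. Assume it for $j\le k$, where $k\ge5$, and let $\xi=b-\beta=O(r^{a_k+2\varepsilon})$. By (5), for $4\le j\le k$,
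$$d_j=r^{a_j}(1+O(r^\varepsilon)),\qquad d_j/d_{j-1}=O(r^{2\varepsilon}),\qquad L_b(y_j)=(-1)^jr^\varepsilon+O(r^{2\varepsilon}).$$

Every argument of $\operatorname{Log}$ is $1+O(r^\varepsilon)$; in $Z$ this holds because the powers of $r^m$ cancel. So $\operatorname{Log}$ differs from $\log$ by $O(r^{M\varepsilon})$ at these arguments. Up to errors of this size,
$$Z=mL_\beta+T\sigma+h+\text{const}\tag{8}$$
for a number $T$ that is the same at all nodes.

Suppose that the numbers $r^iF^{(i)}(x)$, $0\le i\le2$, and $F(y_i)$, $i<j$, are $O(B)$. By induction on $i<j$, the $i$th coefficient in Newton's interpolation formula is $O(B/W_{i-1})$. Hence $P(y_j)=O(B)$. For $j\ge5$ we also get $P'=O(B/d_{j-2})$ between $y_j$ and $y_{j-1}$, so that
$$\langle F\rangle_j=F(y_j)-F(y_{j-1})+O(Br^{2\varepsilon}).\tag{9}$$
Direct calculation and (9) show that the pair $(\langle L_b\rangle_j,\langle\sigma\rangle_j)$ equals
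$$\big(-\tfrac12+o(1),\,0\big),\qquad\big(\tfrac32+o(1),\,a_4-1\big),\qquad\big(2(-1)^jr^\varepsilon,\,a_j-a_{j-1}\big)+O(r^{2\varepsilon})$$
for $j=3$, $j=4$ and $j\ge5$, respectively. The matrix of (6) therefore has an inverse of norm $O(r^{-\varepsilon})$.

We have $\langle h\rangle_j=O(W_{j-1})$. Up to truncation errors, $L_\beta-L_b$ is $-\log(1-\xi/(t-\beta))$. Thus (8) gives
$$\langle Z-mL_b-T\sigma\rangle_j=O(W_{j-1}+|\xi|/d_j)\qquad(3\le j<k),$$
$$\langle Z-mL_b-T\sigma\rangle_k=\frac{m\xi}{d_k}\big(1+O(r^{2\varepsilon})\big)+O(W_{k-1}).$$
By (6),
$$|\mu-m|+|\tau-T|=O\big(r^{-\varepsilon}(W_{k-3}+|\xi|/d_{k-1})\big)=O(r^\varepsilon).$$
Substitution in (7) yields
$$b^+-\beta=O\big(r^\varepsilon|\xi|+r^{-\varepsilon}d_kW_{k-3}\big).$$
By (4), the last term is $O(r^{a_{k+1}+2\varepsilon})$. The assumption on $\xi$ is preserved, and $M$ repetitions complete the induction.

At $\varepsilon=0$ the sequence $(a_j)$ is $1,1,1,2,2,4,7,12,19,30,48,\dots$. Here $a_{n+1}>\varphi^{n-2}$ for $6\le n\le9$, and $a_1+\dots+a_j>\varphi^{j-1}$ for $j=7$. By (4) and $\varphi^2=\varphi+1$, both inequalities extend to all larger indices. Continuity in $\varepsilon$ finishes the proof. □

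**Remark 6.** If neither homogeneity nor algebraicity is required, $m$ can be found by rounding Traub's estimate $\log|f(x)|/\log|u(x)|$ [9]. Method II can then start from $y_1=y_2=x$ and has order $2^{n-1}$. Some restriction is therefore necessary for any smaller upper bound.

## 5. Optimality among homogeneous methods

**Theorem 7.** *For $n\ge3$, the largest universal order of a homogeneous method with $n$ evaluations is $3\cdot2^{n-3}$.*

The diagonal construction in Step 2 follows [6,15]. The idea in Step 3 of keeping the root away from finitely many exceptional points is Colbrook's [6]. The new point is that the third query cannot be well placed for all multiplicities at once.

**Proof.** Put $p=3\cdot2^{n-3}$. By Theorem 4, only the upper bound remains. Suppose that the universal order exceeds some $q>p$. We use the norm $\|f\|=\sum_j|f^{(j)}(0)|$, for which $|f^{(\nu)}(y)|\le\exp(|y|)\|f\|$. Limits of polynomials in this norm are entire.

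*Step 1: moving a multiple root.* Let $K(b)$ be a continuous family of polynomials in $t$, of bounded degree, with $K(b)=(t-b)^{m-1}+O((t-b)^m)$. Let $f$ have an $m$-fold root at $b_0$, and solve the linear differential equation
$$\frac{df_b}{db}=-\frac{f_b^{(m)}(b)}{(m-1)!}K(b),\qquad f_{b_0}=f.\tag{10}$$
The functions $v_j(b)=f_b^{(j)}(b)$ satisfy $v_j'=v_{j+1}$ for $j<m-1$, and $v_{m-1}'=0$. So $f_b$ vanishes to order at least $m$ at $b$. If $\|K\|=O(1/w)$ and $b$ stays bounded, Gronwall's inequality gives
$$\|f_b-f\|=O(\|f\|\,|b-b_0|/w)\qquad(|b-b_0|\le w).\tag{11}$$

*Step 2: one starting point for all multiplicities.* Let $f_0$ be a polynomial with a root $\beta_0$ of multiplicity $m$. Let $Q$ be a product of real linear factors with $Q(\beta_0)\ne0$. A *cell* with centre $f_0$ and radius $\delta$ is the set of polynomials $f$ such that $Q$ divides $f-f_0$, $\|f-f_0\|<\delta$, and $f$ has an $m$-fold root $\beta(f)$ with $|\beta(f)-\beta_0|<\delta$. We take $\delta$ so small that $Q$ and all the $f^{(m)}$ stay away from zero on $|t-\beta_0|\le\delta$.

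Each member of a cell is the centre of arbitrarily small subcells. By Step 1 with $K=(t-b)^{m-1}Q(t)/Q(b)$, every $b$ near $\beta_0$ is the root of a member at distance $O(|b-\beta_0|)$ from $f_0$. This member depends continuously on $b$.

Call $x$ *bad* for $f$ if no node equals $\beta(f)$ and
$$|\Phi(x;f)-\beta(f)|>|x-\beta(f)|^q>0.\tag{12}$$
Call a cell *good* if no member has a bad point within some fixed positive distance of its root.

Every cell contains a good subcell. Otherwise, choose a member with a bad point $x_1$ and pass to a subcell centred at it, multiplying $Q$ by $(t-y_j)^{\nu_j+1}$ for each query. This fixes the answers and the result at $x_1$. Take the radius so small that (12) holds for every root in the closed interval of the subcell. Repeat, with the radii and the distances from bad points to roots tending to zero. The centres converge to an entire function with a root $\beta$ of multiplicity $m$ that satisfies (12) along $x_i\to\beta$. This contradicts the choice of $q$.

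Choose successively good cells $\mathcal C_m$ of multiplicity $m=1,2,\dots$, and bounded open intervals $J_m$ of roots of their members, with $\overline{J_{m+1}}\subset J_m$. Fix $x\in\bigcap J_m$. Passing to subcells, assume that the centre $g_m$ of $\mathcal C_m$ has root $x$. It suffices to find, for some $m$, members of $\mathcal C_m$ with roots arbitrarily near $x$ for which $x$ is bad.

*Step 3: one more query.* Let $s\downarrow0$ along a sequence. All constants and degree bounds below are independent of $s$. Let $Q$ and $\delta$ belong to $\mathcal C_m$. A *state* $(k;l,w)$ consists of:

* an interval $I$ of length $\gtrsim l$, lying within $O(s)$ of $x$;
* members $f_b\in\mathcal C_m$ with root $b$, for $b\in I$, which share their first $k$ queries $\Lambda_1,\dots,\Lambda_k$ and answers, and satisfy $\|f_b-g_m\|\le k\delta/(2n)$;
* for $m-1\le a\le m-1+n-k$, a multiple $K_a(b)=(t-b)^a+O((t-b)^{a+1})$ of $Q$, annihilated by $\Lambda_1,\dots,\Lambda_k$, with $\|K_a(b)\|=O(1/w)$ on $I$.

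Each $K_a$ is required to be polynomial in $t$ and rational in $b$, of bounded degrees.

We claim that a state $(k;l,w)$ with $k<n$ and $w\le1$ yields a state $(k+1;lw,lw)$. The next query $\Lambda$ is common to all $f_b$. For each $a$ except the largest, put $g(b)=\Lambda K_{a+1}(b)$ and
$$\widetilde K_a=\frac1{a+1}\Big(\frac{g'}{g}K_{a+1}-\frac{\partial K_{a+1}}{\partial b}\Big),\tag{13}$$
omitting the first term if $g\equiv0$. This multiple of $Q$ has the required leading term, and all $k+1$ queries annihilate it.

Some subinterval of length $\gtrsim l$ has distance $\gtrsim l$ from the complex zeros and poles of the nonzero functions $g$ and the nonzero coefficients of the $K_{a+1}$. Their logarithmic derivatives are $O(1/l)$ there, so $\|\widetilde K_a\|=O(1/(lw))$. Apply (10) with $\widetilde K_{m-1}$, starting at the midpoint, over a length $clw$ with $c$ small. The first $k+1$ answers stay constant, and (11) proves the claim.

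A state $(3;s^3,s^3)$ thus leads to $(n;s^p,s^p)$. In the latter, all $f_b$ have the same nodes and the same result. Choose $b\in I$, different from $x$ and the nodes, with $|\Phi-b|\gtrsim s^p$. Then $x$ is bad for $f_b$ when $s$ is small. It remains to construct a state $(3;s^3,s^3)$.

*Step 4: the first three queries.* Take $f^s\in\mathcal C_1$ with root $x-s$ and $\|f^s-g_1\|=O(s)$. The query $\Lambda_1$ is fixed. By homogeneity, $\Lambda_2$ depends only on whether the first answer vanishes, so it is fixed along a subsequence.

Suppose first that these two queries are not $f(x)$ and $f'(x)$ in some order, and take $m=1$. Hermite interpolation gives a multiple $R$ of $Q$, annihilated by both, with $(R(x),R'(x))\ne(0,0)$. For $|b-x+s|\le cs$, with $c$ small, we have $|R(b)|\gtrsim s$. So
$$f_b=f^s-f^s(b)R/R(b)$$
lies within $O(c)$ of $f^s$. Applying (13) twice, starting from $(t-b)^aQ(t)/Q(b)$, gives a state $(2;s,s^2)$, and hence $(3;s^3,s^3)$.

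Suppose now that the two queries are $f(x)$ and $f'(x)$. By homogeneity, all polynomials with $f(x)/f'(x)=s$ have the same third query $\Lambda_3f=f^{(\nu)}(y)$, where $\nu$ and $y$ depend only on $s$. By Step 2 and the intermediate value theorem, each $\mathcal C_m$ contains such a polynomial for small $s$. It has root $b_0=x-ms+O(s^2)$ and distance $O(s)$ from $g_m$.

Put $R=(t-x)^2Q$ and $H_a=(t-b)^aR(t)/R(b)$. Then $\|H_a\|=O(s^{-2})$ for $|b-b_0|\le s^2$. By Step 1, it suffices to find, for one $m$, families $K_a$ of norm $O(s^{-3})$ on this interval. Along a subsequence, one of the following cases holds.

(i) $\nu\to\infty$, or else $y=x$ and $\nu\le1$. Take $K_a=H_a$.

(ii) $\nu$ is fixed and $|y-x|$ is bounded below. Take $K_a=H_a\cdot\big((t-y)/(b-y)\big)^{\nu+1}$.

(iii) $\nu$ is fixed, $y\to x$, $(x-y)/s\to\theta\in[-\infty,\infty]$, and $y\ne x$ if $\nu\le1$. Take $m>\nu$, and $m>\theta$ if $\theta$ is finite. Then $|y-b|\gtrsim s$. The ratio $\zeta=(y-x)/(y-b)$ tends to $\zeta_0=\theta/(\theta-m)$, read as $1$ for infinite $\theta$. With $v=a+2-\nu$, Leibniz's rule gives
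$$\Lambda_3H_a=\frac{Q(x)}{R(b)}(y-b)^{v}\,\zeta^{\max(2-\nu,0)}\,(T_a+o(1)).$$
Here $T_a=1$ for $\nu=0$ and $T_a=a\zeta_0+2$ for $\nu=1$. For $\nu\ge2$,
$$T_a=\frac{a!}{v!}\big[v(v-1)\zeta_0^2+2\nu v\zeta_0+\nu(\nu-1)\big].$$

If $\zeta_0\ge0$, then $T_a>0$. Otherwise $0<\theta<\infty$, and we write $a=m+j$ with $-1\le j\le n$. For $\nu=1$ we have $(m-\theta)T_a=(2-\theta)m-(j+2)\theta$, a nonzero polynomial in $m$. For $\nu\ge2$, the bracket times $(m-\theta)^2$ is
$$\theta^2v(v-1)-2\nu\theta v(m-\theta)+\nu(\nu-1)(m-\theta)^2.$$
As a polynomial in $v=m+j+2-\nu$, this has a nonzero constant term unless $m-\theta\equiv v$. In that event its linear coefficient is $-\theta^2\ne0$.

We can therefore fix $m$ so large that all these $T_a$ are nonzero. Then $\Lambda_3H_a/\Lambda_3H_{a+1}=O(1/s)$, and
$$K_a=H_a-\frac{\Lambda_3H_a}{\Lambda_3H_{a+1}}H_{a+1}$$
has the required properties. □

## 6. Optimality among algebraic Hermite methods

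**Theorem 8.** *An algebraic Hermite method with $n\ge1$ evaluations, homogeneous or not, has order at most $0.88\,\varphi^n$ at every sufficiently large multiplicity.*

The idea is that, for large $m$, a fixed algebraic formula treats $m$, $e$ and $e^m$ as independent quantities. This gives two ways of varying the data that the formula must allow for, although $m$ is an integer.

We use two published facts. First, the real field with exponentiation is o-minimal [16] and has analytic cell decomposition [17]. In particular, finitely many definable functions are analytic and of constant sign on the cells of some finite cylindrical decomposition. Second, a Henselian valued field with real closed residue field and divisible value group is real closed [18].

**Proof.** Fix the parity of $m$. Consider $f(t)=(t-\beta)^m\exp h(t)$, where $h=\sum_{i<n}h_it^i$.

*Step 1: a field of series.* Choose an ultrafilter of definable subsets of the $(\beta,h)$-space whose members all have interior points. A *tail* is a connected open definable set
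$$\Omega=\{(\beta,h,m):(\beta,h)\in U,\ m>m_0(\beta,h)\}$$
with $U$ in the ultrafilter. By cell decomposition, any finitely many definable functions are analytic and of constant sign on some tail. Their germs along tails form a real closed field $\mathbb F$. It is closed under $\exp$, logarithms of positive elements and partial derivatives. The ring $\mathcal A(\Omega)$ of definable analytic functions on $\Omega$ embeds in $\mathbb F$.

Regard $e$ and $E$ as symbols, with $E$ standing for $e^m$. Let $\mathbb K$ be the union, over tails and positive integers $N,C$, of the rings
$$\mathcal A(\Omega)[[X,Y]][X^{-1},Y^{-1}],\qquad X=e^{1/N},\quad Y=(E/e^C)^{1/N}.$$
Define a valuation $v$, trivial on $\mathbb F$, with $v(e)=1$ and with $v(E)$ greater than every rational number. Its value group is $\mathbb Q^2$, ordered lexicographically.

After shrinking $\Omega$ and increasing $C$, any nonzero element is a monomial times a unit of $\mathcal A(\Omega)[[X,Y]]$. Indeed, if its leading monomial is $X^iY^j$ after clearing denominators, replace $Y$ by $Y/X^i$. So $\mathbb K$ is a field, and its valuation ring $\mathcal O$ is the union of these power series rings. It is Henselian by the formal implicit function theorem, and hence real closed.

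For $d=y-\beta=\kappa e^s(1+\eta)$, with $\kappa\in\mathbb F^\times$, $s>0$ rational and $v(\eta)>0$, put
$$\sigma(y)=s,\qquad\ell(y)=\log|\kappa|+\log(1+\eta),\qquad f(y)=(\operatorname{sign}d)^mE^s\exp\big(m\ell(y)+h(y)\big).$$
Derivatives are defined by $\sigma'=0$, $\ell'=1/(t-\beta)$ and $f'/f=m/(t-\beta)+h'$. Semialgebraic rules extend to $\mathbb K$, and the Hermite property persists by Tarski's transfer principle. We can thus run the method in $\mathbb K$ from $x=\beta+e$, as long as each $s_j=v(d_j)$ is a positive rational.

This formal run describes true runs. It is determined by the signs of finitely many elements. Write those that are nonzero, together with the nonzero errors of the nodes and the result, as monomials times units over one tail. Evaluate the coefficients at a point of the tail where $m>C$ is an integer of the chosen parity, and put $E=e^m$. This ring homomorphism into real Puiseux series preserves the signs in question and takes formal answers to true answers. It therefore gives the expansion of the true run as $e\downarrow0$. One choice of $(\beta,h)$ serves for all large $m$.

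If some node has $v(d_j)\le0$, the true node does not tend to $\beta$ for large $m$. The method then fails on the restriction of $f$ to a small interval. So assume that this does not occur.

*Step 2: derivations.* Call $(b,\mu,\tau)\in\mathcal O^3$ *$k$-admissible* if the Hermite interpolant $P=\sum P_it^i$ of
$$\Delta=-\frac{mb}{t-\beta}+\mu\ell+\tau\sigma$$
at $y_1,\dots,y_k$ has coefficients in $\mathcal O$. Equivalently, its $k$ Newton coefficients lie in $\mathcal O$, for any chosen ordering of the nodes. For such a triple with $v(b)\ge1$, define
$$\partial=b(\partial_\beta-\partial_e)+\mu\,\partial_m+\Big(\tau-\frac{mb}e\Big)E\partial_E-\sum_iP_i\,\partial_{h_i}.$$
The partial derivatives act termwise, with $e$, $E$ and the parameters independent. Hence $\partial x=0$ and
$$v(\partial F)\ge v(F)\qquad(F\in\mathbb K).\tag{14}$$
If $\partial y=0$, then
$$\partial\ell(y)=-\frac b{y-\beta}+\frac be\,\sigma(y),\qquad\frac{\partial f(y)}{f(y)}=\Delta(y)-P(y).\tag{15}$$
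The derivatives of these identities with respect to $y$ also hold. Since the method is Hermite, $\partial y_j=0$ implies that $\partial$ annihilates the $j$th answer, for $j\le k$.

The kernel of $\partial$ is a real closed subfield containing $\mathbb R$, so it is closed under semialgebraic functions. By induction, $\partial y_j=0$ for all $j\le k+1$, where $y_{n+1}=\Phi$. Thus $\partial d_j=-b$, and (14) gives
$$v(d_j)\le v(b)\qquad(j\le k+1).\tag{16}$$

*Step 3: divided differences.* Order some nodes so that $s_1\le\dots\le s_j$, and put $S_i=s_1+\dots+s_i$. Let $R_j,D_j,A_j$ be the divided differences of $1/(t-\beta)$, $\ell$ and $\sigma$ at these nodes. We claim that
$$v(R_j)=-S_j,\qquad v(D_j)\ge-S_{j-1},\qquad v(A_j)\ge-S_{j-1},\tag{17}$$
with equality for $A_j$ if $j\ge2$ and $s_{j-1}<s_j$.

The first assertion follows from $R_j=\pm1/(d_1\cdots d_j)$. If $v(d_i/d_1-1)>0$ for all $i$, the others follow from the constancy of $\sigma$ and the series for the logarithm. Otherwise choose $i$ with $v(d_1-d_i)=s_1$, and use the recurrence for divided differences with denominator $d_1-d_i$. By induction, the two terms, which omit $y_1$ and $y_i$, have valuation at least $-(s_2+\dots+s_{j-1})$. This proves (17).

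For the equality, take $i=j$. The case $j=2$ is immediate. For $j\ge3$, the term omitting $y_1$ attains the bound by induction. The term omitting $y_j$ is zero if $s_1=s_{j-1}$. Otherwise its valuation is at least $-S_{j-2}$, which is strictly larger.

*Step 4: admissible triples.* In the original order of the nodes, put $C_k=s_1+\dots+s_k$. Call $k\ge3$ *ordinary* if the maximum of $s_1,\dots,s_k$ occurs at most twice, and *exceptional* otherwise. Define
$$t_k=\begin{cases}t_{k-1}+C_{k-3},&k\text{ ordinary},\\ \max(1,C_k),&k\text{ exceptional or }k\le2.\end{cases}\tag{18}$$
We construct inductively a $k$-admissible triple with $v(b)=t_k$. By (16), the next node then has $0<s_{k+1}\le t_k$, so $s_{k+1}$ is rational and the run continues. At the end we obtain $v(\Phi-\beta)\le t_n$.

In the second case of (18), take $(e^{t_k},0,0)$. For ordinary $k$, sort the first $k$ nodes as in Step 3. Then $S_{k-3}\le C_{k-3}$ and $s_{k-2}<s_k$. Put
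$$B=R_kA_{k-1}-R_{k-1}A_k,\qquad\Gamma=D_kA_{k-1}-D_{k-1}A_k.$$
Choose a nonzero solution of
$$-mbR_j+\mu D_j+\tau A_j=0,\qquad j=k-1,\ k,\tag{19}$$
taking $\mu=0$ if $B=0$. Since $R_k\ne0$, we can scale it so that $\min(v(\mu),v(\tau))=S_{k-3}$. The equation for $j=k$ gives $v(b)\ge S_{k-3}+s_k\ge S_{k-2}$. By (17), the first $k-2$ Newton coefficients of $\Delta$ lie in $\mathcal O$. The last two vanish, so the triple is admissible.

If $v(\mu)>v(\tau)$, choose $j\in\{k-1,k\}$ with $s_{j-1}<s_j$. By (19) and the equality case of (17), $v(b)=S_{k-3}+s_j$. By (16), this is at most $S_{k-3}+t_{k-1}$.

Otherwise $v(\mu)=S_{k-3}$ and $B\ne0$, and (19) gives $mbB=\mu\Gamma$. Let $\partial'$ be the derivation of the $(k-1)$-admissible triple, whose first entry $b'$ has valuation $t_{k-1}$. It annihilates all $k$ nodes. By (15),
$$\partial'A_j=0,\qquad\partial'D_j=-b'R_j+\frac{b'}eA_j,\qquad\text{so}\qquad\partial'\Gamma=-b'B.$$
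Now (14) gives $v(\Gamma)\le t_{k-1}+v(B)$. Again $v(b)\le S_{k-3}+t_{k-1}$.

In both cases $v(b)\le t_k$. Multiplying the triple by a monomial in $\mathcal O$ gives equality.

*Step 5: the recurrence.* Return to the original order, and put $u_k=0.8\,\varphi^k$. We prove by induction that
$$C_k+it_k\le(\varphi+i)u_k\qquad(0\le i\le3),\tag{20}$$
and that $t_k\le1.1u_k$ for $k\ge1$. It suffices to check $i=0$ and $i=3$.

For $k\le2$, use $t_0=t_1=1$, $t_2\le2<u_2$ and $C_k\le k$. For larger $k$,
$$C_k\le C_{k-1}+t_{k-1}\le(\varphi+1)u_{k-1}=\varphi u_k,$$
which is the case $i=0$. If $k$ is ordinary and $t_{k-1}\le u_{k-1}$, then $t_k\le u_{k-1}+\varphi u_{k-3}=u_k$. This settles all indices before the first exceptional one.

Otherwise let $j\le k$ be the last exceptional index. The maximum of $s_1,\dots,s_j$ occurs at an index at most $j-2$, so $s_{j-2},s_{j-1},s_j\le t_{j-3}$ by (16). In units of $u_{j-3}$, (20) gives
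$$C_{j-2}\le2.62,\qquad C_{j-1}\le3.62,\qquad C_j,\ t_j\le4.62.$$
For the following indices, as far as they do not exceed $k$, we get
$$t_{j+1}\le7.24,\qquad C_{j+1}\le9.24,\qquad t_{j+2}\le10.86<\varphi^5.$$
Since $18.48<(\varphi+3)\varphi^3$ and $30.96<(\varphi+3)\varphi^4$, (20) holds for $k=j$ and $k=j+1$. Also $4.62<1.1\varphi^3$ and $7.24<1.1\varphi^4$. For $k\ge j+2$, the bound $t_k\le u_k$ propagates as before.

Hence $t_n\le0.88\,\varphi^n$. By Step 1, for all large $m$ of either parity there is an $f$ with $|\Phi-\beta|\gtrsim e^{0.88\varphi^n}$ as $e\downarrow0$. □

Theorems 5 and 8 give the following.

**Corollary 9.** *The supremum of the efficiency indices of algebraic Hermite methods for roots of unknown multiplicity is $\varphi$, and it is not attained.*

## 7. Comparison of the orders

Table 1 lists theoretical orders; no machine experiments are reported. In the row for $u$, a group of $j$ evaluations at one node gives $j-1$ Hermite data of $u$. Inverse interpolation then has order $(j_1-1)j_2\cdots j_r$, which is maximized over $j_1+\dots+j_r=n$.

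**Table 1.** Orders with $n$ evaluations

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Simple roots, optimal | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
| Unknown $m$, homogeneous, optimal | 3 | 6 | 12 | 24 | 48 | 96 | 192 | 384 |
| Unknown $m$, algebraic Hermite, upper bound | 3.8 | 6.1 | 9.8 | 15.8 | 25.6 | 41.4 | 66.9 | 108.3 |
| Method III, limit as $\varepsilon\to0$ | – | – | 4 | 7 | 12 | 19 | 30 | 48 |
| Interpolation of $u=f/f'$ | 2 | 3 | 4 | 6 | 9 | 12 | 18 | 27 |

Method III overtakes interpolation of $u$ at six evaluations. It is designed to establish the order, and its asymptotic regime may begin only very near the root when $\varepsilon$ is small.

## 8. Conclusion

For homogeneous methods with $n\ge3$ evaluations, an unknown multiplicity costs exactly one quarter of the Kung–Traub order. In particular, the three evaluations of the power mean Newton's methods give order three at every multiplicity, and no homogeneous method with three evaluations does better. For algebraic Hermite methods, the best efficiency drops from $2$ to the golden ratio. The exact best order in this class for each $n$ is left open, as is the question of whether Theorem 8 holds without the Hermite condition.
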